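\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}

\title{Which Bounds Hold for Learning Across Domains?\\ A Correction and Elementary Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A common way to learn from several domains is to minimize the empirical loss on their pooled data. The main theorem of Zheng (2026) asserts that the training loss of this rule approaches that of the domain-wise Bayes classifiers. We show that the theorem is false as stated, so no proof of it at full strength exists. It omits an approximation term, which measures the conflict among the source domains. With this term restored, the bound follows from one application of Hoeffding's inequality and needs neither a margin condition nor a VC assumption. A converse shows that the term is necessary. We also prove that the generalization bound which Zheng deduces from the false theorem is true, with no added term. The proof quotes only McDiarmid's inequality and Sauer's lemma. It gives a stronger bound, whose statistical terms depend on the total sample size and not on the sample size per domain.
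\end{abstract}

\section{Introduction}

For a single distribution, empirical risk minimization (ERM) over a VC class is well understood. With $N$ samples, VC dimension $d$ and margin $m\ge\sqrt{d/N}$, its expected excess risk is at most of order $d(1+\ln(Nm^2/d))/(mN)$ \citep{MN}. In domain generalization, the learner instead receives $N$ samples from each of $E$ source distributions and is evaluated on other distributions. One then asks how large $E$ must be \citep{DHS}, and how large $N$ must be.

\citet{Z} studies the second question and allows every domain its own Bayes classifier. The main result is a learning bound for pooled ERM (Theorem 2 there, the first theorem of the paper). A sample requirement and a generalization bound (Theorem 3 there) are deduced from it. The argument invokes the general theorem of \citet{MN}, which rests on a Talagrand-type inequality, weighted empirical processes and a fixed-point equation.

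Our aim is a simpler proof. For the learning bound as printed this aim cannot be met, because the statement is false. We prove the following.
\begin{itemize}
\item \emph{The learning bound.} We give a counterexample (Proposition~\ref{prop:false}) and a corrected bound with a proof of a few lines (Theorem~\ref{thm:learn}). The printed inequality follows whenever the missing term is at most its complexity term. It fails whenever the missing term exceeds four times its right-hand side (Theorem~\ref{thm:converse}).
\item \emph{The generalization bound.} We prove it without the learning bound and without the theorem of \citet{MN}, keeping all its explicit coefficients (Theorem~\ref{thm:gen}). We replace $N$ by $EN$ in the complexity term and drop one of the two discrepancy terms. The unspecified constant is absolute for losses in $[0,1]$. For larger losses it must depend on their range.
\end{itemize}

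\section{Theoretical Results}

\subsection{Preliminaries}

We work in the setting of \citet{Z}. There are source distributions $P_i$, $i\in[E]$, and a separate list of target distributions $P_t$, $t\in[E_t]$, on $\mathcal X\times\{0,1\}$. The letters $i$ and $t$ always refer to sources and targets, respectively. The data are $n=EN$ independent points, $N$ from each source. Let $\hat P_i$ be the empirical measure of source $i$, and put
\[
P=\frac1E\sum_i P_i,\qquad \hat P=\frac1E\sum_i\hat P_i .
\]
We write $Qf$ for the integral of $f$ against a measure $Q$.

Let $\cH$ be a class of binary classifiers with VC dimension $d\ge1$. The loss $\gamma(h,(x,y))\in[0,M]$ is a function of $h(x)$ and $y$. The relative loss is $\ell(h,s)=\gamma(h,\cdot)-\gamma(s,\cdot)$. Each domain $e$, source or target, has a Bayes classifier $s_e\in\cH$, which minimizes $P_e\gamma(h,\cdot)$. The pooled ERM $\hat h$ is any measurable minimizer of $\hat P\gamma(h,\cdot)$ over $\cH$. The margin condition, in the form used in Zheng's proof (exponent one and the $L_2$ distance), is
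\begin{equation}\label{eq:margin}
P_i\ell(h,s_i)\ge m\,P_i(h\ne s_i)\qquad\text{for all } h\in\cH,\ i\in[E],
\end{equation}
where $0<m<1$. We keep the usual separability assumption throughout.

\begin{assumption}\label{ass:sep}
Every function $\gamma(h,\cdot)$, $h\in\cH$, is the pointwise limit of a sequence of such functions from a fixed countable subclass of $\cH$.
\end{assumption}

For fixed $s$, the relative losses are restrictions of a single function:
\begin{equation}\label{eq:factor}
\ell(h,s)=\psi_s\one_{A(h,s)},\qquad \psi_s=\ell(1-s,s),\qquad A(h,s)=\{h\ne s\}\cap\{\psi_s\ne0\}.
\end{equation}
Here $|\psi_s|\le M$. The sets $A(h,s)$, $h\in\cH$, form a class of VC dimension at most $d$, and so do their complements. Indeed, taking the symmetric difference or the intersection with a fixed set cannot raise the dimension. Their indicators converge along the sequences of Assumption~\ref{ass:sep}, so every supremum over $\cH$ below may be taken over a countable class.

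For $\delta\in(0,1)$ and $k\ge d/m^2$, define
\[
r=\sqrt2M\sqrt{\frac{\ln(1/\delta)}{EN}},\qquad
K(k)=\frac{Cd}{mk}\Big(1+\ln\frac{km^2}{d}\Big).
\]
Our theorems hold for any $C\ge 20000(M+1)^2$, a value we have not optimized. The function $K$ is decreasing, since $(1+\ln u)/u$ decreases for $u\ge1$. Zheng's complexity term $\kappa d_{vc}/(mN)$ is $K(N)$.

\subsection{Bounds}

Define the relative training loss and the approximation term by
\[
\hat\epsilon=\frac1E\sum_i\hat P_i\ell(\hat h,s_i),\qquad
\Delta=\inf_{h\in\cH}L(h),\quad\text{where } L(h)=\frac1E\sum_iP_i\ell(h,s_i).
\]
The main theorem of \citet{Z} claims that if \eqref{eq:margin} holds with $m\ge\sqrt{d/N}$, then
\begin{equation}\label{eq:claim}
\hat\epsilon\le r+K(N)\qquad\text{with probability at least } 1-\delta .
\end{equation}

\begin{proposition}\label{prop:false}
For every even $E$ and every choice of $C$ and $\delta$, there is an instance satisfying these hypotheses in which $\hat\epsilon>r+K(N)$ almost surely for all large $N$.
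\end{proposition}

\begin{proof}
Take the $0$--$1$ loss and let $\cH$ consist of the two constant classifiers, so that $d=M=1$. Let $P_i$ be the point mass at $(i,\,i\bmod2)$, with $s_i\equiv i\bmod 2$. Then $\ell(h,s_i)=\one_{\{h\ne s_i\}}$ holds $P_i$-almost surely, so $m=1/2$ is admissible for all $N\ge4$. Each member of $\cH$ is wrong on exactly half of the domains, while $s_i$ makes no error on its own domain. Hence $\hat\epsilon=1/2$, whereas $r+K(N)\to0$.
\end{proof}

\noindent\textbf{Remarks}. (a) The faulty step in \citet{Z} asserts that the pooled ERM has training loss at most the average training loss of the domain-wise ERMs. The reverse holds, since a minimum of averages is at least the average of the minima. (b) The example also refutes the variance-based learning bound (Theorem 4 there). Its variance parameter is zero here, and its right-hand side tends to zero.

\medskip
The corrected statement is as follows.

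\begin{theorem}[Learning Bound]\label{thm:learn}
With probability at least $1-\delta$,
\[
\hat\epsilon\le\Delta+\sqrt2M\sqrt{\frac{\ln(1/\delta)}{EN}} .
\]
Neither \eqref{eq:margin} nor finiteness of $d$ is required.
\end{theorem}

\begin{proof}
Fix $h\in\cH$. By the definition of $\hat h$, we have $\hat\epsilon\le E^{-1}\sum_i\hat P_i\ell(h,s_i)$. The right-hand side is an average of $EN$ independent variables in $[-M,M]$, and its mean is $L(h)$. Hoeffding's inequality gives $\Pr\{\hat\epsilon>L(h)+r\}\le\delta$. Now let $L(h)$ decrease to $\Delta$ along a sequence.
\end{proof}

\noindent\textbf{Remarks}. (a) Claim \eqref{eq:claim} follows whenever $\Delta\le K(N)$. (b) If the sources share a Bayes classifier, then $\Delta=0$, and in fact $\hat\epsilon\le0$ by the definition of ERM. (c) For $\epsilon>0$, the guarantee $\hat\epsilon\le\Delta+\epsilon$ holds with probability at least $1-\delta$ as soon as
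\[
N\ge\frac{2M^2\ln(1/\delta)}{\epsilon^2E}.
\]
This is Zheng's inverse linear criterion, with the same slope and no intercept.

\medskip
We turn to the target domains. Let $d_{JS}$ be the square root of the Jensen--Shannon divergence, with natural logarithms, and put
\[
B_{t,i}=2\sqrt2M\,d_{JS}(P_t,P_i),\qquad B_t=\frac1E\sum_iB_{t,i},\qquad B=\frac1{E_t}\sum_tB_t .
\]

\begin{theorem}[Generalization Bound]\label{thm:gen}
Assume \eqref{eq:margin} with $m\ge\sqrt{d/(EN)}$, and let $\delta\le1/2$. With probability at least $1-\delta$,
\[
\frac1{E_t}\sum_tP_t\ell(\hat h,s_t)\le2\sqrt2M\sqrt{\frac{\ln(1/\delta)}{EN}}+K(EN)+B .
\]
\end{theorem}

The mixture $P$ need not satisfy a margin condition. The idea is that a substitute holds for every classifier whose target excess risk is at least $B_t$, and the other classifiers need no attention.

\begin{proof}
\emph{Step 1: a margin condition for the mixture.} Fix $t$ and $h\in\cH$, and write
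\[
f=\ell(h,s_t),\quad A=A(h,s_t),\quad \alpha=P_tf,\quad \beta=Pf,\quad p=P(A),\quad w=P_t(A^c).
\]
We claim that
\begin{equation}\label{eq:key}
\alpha\ge B_t\quad\Longrightarrow\quad \alpha-B_t\le\beta\ \ \text{ and }\ \ m\,p(1-p)\le15\beta .
\end{equation}
By \eqref{eq:factor}, $(P_t-P_i)f\le M|P_t-P_i|(A)$, where $|\cdot|$ denotes the variation measure. We bound this in two ways. Lemma~\ref{lem:js} applied to $A$ gives the bound $B_{t,i}\sqrt{1-w/2}\le B_{t,i}(1-w/4)$. Applying that lemma to the whole space and subtracting the contribution of $A^c$ gives the bound $B_{t,i}-M(P_i(A^c)-w)$. Averaging over $i$,
\[
\alpha-\beta\le B_t(1-w/4),\qquad \alpha-\beta\le B_t-M(1-p-w).
\]
When $\alpha\ge B_t$, these inequalities imply
\begin{equation}\label{eq:three}
0\le\alpha-B_t\le\beta,\qquad \alpha w\le4\beta,\qquad 1-p\le w+\beta/M .
\end{equation}
Next, Lemma~\ref{lem:js} and the optimality of $s_t$ give, for every $g\in\cH$,
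\begin{equation}\label{eq:transfer}
P_i\ell(g,s_i)\le P_t\ell(g,s_i)+B_{t,i}\le P_t\ell(g,s_t)+B_{t,i}.
\end{equation}
Since $A\subseteq\{h\ne s_i\}\cup\{s_t\ne s_i\}$, using \eqref{eq:margin} and \eqref{eq:transfer} for $h$ and for $s_t$ yields $mP_i(A)\le\alpha+2B_{t,i}$. Hence $mp\le3\alpha$. By \eqref{eq:three} and $\alpha\le M$,
\[
m\,p(1-p)\le3\alpha w+3\alpha\beta/M\le15\beta,
\]
which proves \eqref{eq:key}.

\emph{Step 2: comparison with $s_t$.} With $f$ and $p$ depending on $h$ as above, let
\[
Z_t=\sup_{h\in\cH}\Big[(P-\hat P)f-\frac m{120}\min(p,1-p)\Big].
\]
Taking $h=s_t$ shows that $Z_t\ge0$. Now take $h=\hat h$, so that $\hat Pf\le0$. If $\alpha\ge B_t$, then by \eqref{eq:key} the subtracted term is at most $mp(1-p)/60\le\beta/4$, and so $Z_t\ge\frac34\beta\ge\frac34(\alpha-B_t)$. Therefore, whether or not $\alpha\ge B_t$,
\begin{equation}\label{eq:basic}
P_t\ell(\hat h,s_t)\le B_t+\tfrac43Z_t .
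\end{equation}

\emph{Step 3: concentration.} Put $\psi=\psi_{s_t}$. Write $f=\psi\one_A$ when $p\le1/2$, and $f=\psi-\psi\one_{A^c}$ otherwise. Apply Lemma~\ref{lem:offset} to $\psi$ with the sets $A$, and to $-\psi$ with the sets $A^c$. This gives
\[
\Ex Z_t\le\tfrac23K(n)+\Ex\big[(P-\hat P)\psi\big]_+\le\tfrac23K(n)+\frac{M}{2\sqrt n}\le\tfrac23K(n)+\frac r2 .
\]
The second inequality holds because $(P-\hat P)\psi$ is centered with variance at most $M^2/n$. The third uses $\delta\le1/2$. Changing one data point changes $E_t^{-1}\sum_tZ_t$ by at most $2M/n$. By Lemma~\ref{lem:classical}(a), this average is at most $\frac23K(n)+\frac32r$ with probability at least $1-\delta$. Averaging \eqref{eq:basic} over $t$ finishes the proof.
\end{proof}

\noindent\textbf{Remarks}. (a) Zheng's generalization bound assumes $m\ge\sqrt{d/N}$ and asserts the bound $2r+K(N)+C^*\lambda^*$ with probability at least $1-2\delta$. There $C^*\lambda^*$ is $B$ plus a nonnegative term that compares the laws of $(s_e(X),Y)$. The assertion is empty for $\delta>1/2$. Otherwise it follows from Theorem~\ref{thm:gen}, since $K(EN)\le K(N)$. (b) No margin condition is imposed on the targets. (c) Taking $g=s_t$ in \eqref{eq:transfer} gives $\Delta\le B_t$. The discrepancy term thus already accounts for conflict among the sources, which is why Proposition~\ref{prop:false} does not contradict this bound.

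\subsection{Tighter Bounds}

One may ask whether the margin and VC assumptions allow Theorem~\ref{thm:learn} to be tightened to \eqref{eq:claim} outside special examples. They do not: the approximation term is present in every instance.

\begin{theorem}\label{thm:converse}
Assume \eqref{eq:margin} with $m\ge\sqrt{d/N}$. With probability at least $1-\delta$,
\[
\hat\epsilon\ge\Delta/2-K(N)-r .
\]
\end{theorem}

\begin{proof}
Let $U_i=\sup_h[(P_i-\hat P_i)\ell(h,s_i)-\frac m{120}P_i(A(h,s_i))]$. By \eqref{eq:margin}, every $h$ satisfies $\hat P_i\ell(h,s_i)\ge\frac12P_i\ell(h,s_i)-U_i$. Hence $\hat\epsilon\ge\Delta/2-E^{-1}\sum_iU_i$, and Lemma~\ref{lem:offset} gives $\Ex\hat\epsilon\ge\Delta/2-K(N)$. One data point changes $\hat\epsilon=\inf_hE^{-1}\sum_i\hat P_i\ell(h,s_i)$ by at most $2M/n$, so Lemma~\ref{lem:classical}(a) applies.
\end{proof}

\noindent\textbf{Remarks}. (a) If $\Delta>4(r+K(N))$, the inequality in \eqref{eq:claim} fails with probability at least $1-\delta$. (b) For fixed domains, $\cH$, $m$ and $\delta<1/2$, claim \eqref{eq:claim} therefore holds for all large $N$ if and only if $\Delta=0$.

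\medskip
The sample requirement for generalization, by contrast, can be tightened. Let $n_\epsilon$ be the least integer $k\ge d/m^2$ with $K(k)\le\epsilon/2$. By Theorem~\ref{thm:gen}, the average target excess risk is at most $B+\epsilon$, with probability at least $1-\delta$, whenever $\delta\le1/2$ and
\[
N\ge\frac1E\max\Big\{\frac{32M^2\ln(1/\delta)}{\epsilon^2},\ n_\epsilon\Big\}.
\]
Again there is no intercept. With enough domains, one sample from each suffices for this guarantee.

\subsection{Discussion}

\noindent\textbf{(1) What is simpler}. Theorem~\ref{thm:learn} compares $\hat h$ with one fixed classifier. This removes the domain-wise ERMs and all empirical process theory from the learning bound. Theorem~\ref{thm:gen} does need a uniform estimate, since it contains the single-domain rate for VC classes. That estimate is Lemma~\ref{lem:offset}, proved in full below. It requires no Talagrand-type inequality, no peeling and no fixed-point equation. We know of no earlier valid proof of Zheng's generalization bound.

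\medskip
\noindent\textbf{(2) The constant $C$}. \citet{Z} calls $C$ absolute and imports it from a result for the $0$--$1$ loss. Our $C$ is absolute for $M\le1$. Under \eqref{eq:margin}, it cannot be independent of $M$ in general. To see this, let $\cH$ contain all classifiers on $[d]$, and let the loss be $M\ge1$ times the $0$--$1$ loss. Take one source, uniform on $[d]$ with all labels $0$, and one target that is a vanishing perturbation of it. Put $m=1/2$ and $N=4d$. As $d\to\infty$, the ERM that predicts $1$ at unseen points has target excess risk tending to $Me^{-4}$ in probability, while Zheng's bound tends to $C/2$.

\medskip
\noindent\textbf{(3) Limitations}. The terms $\Delta$ and $B$ depend on unknown distributions and do not shrink with $N$. Our sample requirements are sufficient, and we do not claim that they are necessary. We make no claim about the variance-based generalization bound (Theorem 5 of \citealp{Z}).

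\section{Related Works}

\noindent\textbf{Theoretical Bounds}: The single-domain rate $K(N)$ is due to \citet{MN}. The term $\Delta$ is an excess-loss analogue of the error of the ideal joint hypothesis of \citet{BD}, and the comparison behind Theorem~\ref{thm:learn} is the standard one for ERM. \citet{Shui} bound target risks through the Jensen--Shannon divergence. The result closest to Theorem~\ref{thm:gen} is that of \citet{HK}, who show that under low noise pooling attains rates that improve with both $E$ and $N$. Their result assumes a shared optimal classifier and uses transfer exponents in place of an additive discrepancy. \citet{DHS} characterize the number of randomly drawn domains needed for generalization. \citet{DGH} obtain, for a different learning goal, a total sample size independent of the number of domains.

\medskip
\noindent\textbf{Proof Methods}: The lemmas in the appendix use known techniques. Lemma~\ref{lem:offset} follows the offset symmetrization and chaining of \citet{LRS}. \citet{ZH} developed this approach for classification under bounded noise, and trace shifted processes to Wegkamp and to Lecu\'e and Mitchell. Lemma~\ref{lem:pack} is the sampling argument of \citet{Dudley}. Lemma~\ref{lem:js} combines Cauchy--Schwarz with the comparison between the Jensen--Shannon divergence and triangular discrimination \citep{Topsoe}. The step we believe to be new is \eqref{eq:key}, with the resulting localization around both $s_t$ and $1-s_t$. It gives a fast complexity term without enlarging the coefficient of the discrepancy.

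\section{Conclusion}

The learning bound of \citet{Z} is false without an approximation term, and with that term it is a direct consequence of Hoeffding's inequality. The accompanying generalization bound is true and has an elementary proof. In both of the resulting sample requirements, only the total number of samples matters.

\appendix
\section{Lemmas}

The first lemma states the two classical results that we quote. The other lemmas are proved.

\begin{lemma}\label{lem:classical}
(a) \citep{McD} Let $F$ be a measurable function of $n=EN$ independent variables that changes by at most $2M/n$ when one variable is changed. Then each of the inequalities $F\le\Ex F+r$ and $F\ge\Ex F-r$ holds with probability at least $1-\delta$. For an average of variables in $[-M,M]$, this is Hoeffding's inequality.

(b) \citep{Sauer} If $q\ge D\ge1$, a class of VC dimension at most $D$ has at most $\sum_{j\le D}\binom qj\le(eq/D)^D$ traces on any set of at most $q$ points.
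\end{lemma}

\begin{lemma}\label{lem:js}
Let $Q_1,Q_2$ be probability measures and $Q=(Q_1+Q_2)/2$. For every event $A$,
\[
|Q_1-Q_2|(A)\le2\sqrt2\,d_{JS}(Q_1,Q_2)\sqrt{Q(A)} .
\]
\end{lemma}

\begin{proof}
Write $dQ_1=(1+u)\,dQ$ and $dQ_2=(1-u)\,dQ$ with $|u|\le1$. By definition, $d_{JS}^2=Q\varphi(u)$, where $2\varphi(u)=(1+u)\ln(1+u)+(1-u)\ln(1-u)$. Since $\varphi(0)=\varphi'(0)=0$ and $\varphi''(u)=1/(1-u^2)\ge1$, we have $Qu^2\le2d_{JS}^2$. Apply Cauchy--Schwarz to $|Q_1-Q_2|(A)=2Q(|u|\one_A)$.
\end{proof}

Below, $|v|$ denotes the $\ell_1$ norm of a vector $v$.

\begin{lemma}\label{lem:pack}
Let $V\subseteq\{0,1\}^k$ be nonempty with VC dimension at most $D$, where $D\ge1$, and let $0<\rho\le1$. If $|v-v'|>\rho k$ for all distinct $v,v'\in V$, then $\ln\#V\le2D\ln(6/\rho)$.
\end{lemma}

\begin{proof}
Put $u=D^{-1}\ln\#V$. We may assume $u\ge1$. Draw $q=\lceil2Du/\rho\rceil\le3Du/\rho$ coordinates independently and uniformly. The probability that some two members of $V$ agree on all of them is at most $\binom{\#V}2e^{-\rho q}<1$. So some choice separates all members, and Lemma~\ref{lem:classical}(b) gives $e^u\le eq/D\le3eu/\rho\le6e^{u/2}/\rho$.
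\end{proof}

\begin{lemma}\label{lem:offset}
Let $\xi_1,\dots,\xi_k$ be independent, with $k\ge d/m^2$. Let $Q$ be the average of their laws and $\hat Q$ their empirical measure. If $|\psi|\le M$ and $\mathcal C$ is a countable class of events with VC dimension at most $d$, then
\[
\Ex\sup_{A\in\mathcal C}\Big[(Q-\hat Q)(\psi\one_A)-\frac m{120}Q(A)\Big]_+\le\frac{K(k)}3 .
\]
\end{lemma}

\begin{proof}
Adjoin the empty set to $\mathcal C$. The positive part can then be dropped, and the VC dimension is at most $d+1\le2d$. Put $c=m/240$, $b=M+1$ and $\rho=d/(km^2)\le1$. The bracket equals
\[
(Q-\hat Q)\big((\psi-c)\one_A\big)-c\,(Q+\hat Q)(A).
\]
By Jensen's inequality, replacing $Q$ by the empirical measure of an independent copy $(\xi_l')$ of the sample can only increase the expected supremum. Swap $\xi_l$ and $\xi_l'$ according to independent uniform signs $\sigma_l$. This preserves the joint law and leaves the second term unchanged. Separating the two samples, we bound the expectation by
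\begin{equation}\label{eq:sym}
\frac2k\,\Ex\max_{v\in V}\big[\langle a,v\rangle-c|v|\big],\qquad a_l=\sigma_l(\psi(\xi_l)-c),
\end{equation}
where $V\subseteq\{0,1\}^k$ is the set of traces of $\mathcal C$ on the sample. From now on we condition on the sample.

For $z\in\{-1,0,1\}^k$ we have $\Ex e^{\lambda\langle a,z\rangle}\le e^{\lambda^2b^2|z|/2}$. Given $\tau>0$, the choice $\lambda=2\tau/b^2$ yields $\Ex e^{\lambda(\langle a,z\rangle-\tau|z|)}\le1$. Summing over a set $W$ of such vectors and using Jensen's inequality,
\begin{equation}\label{eq:finite}
\Ex\max_{z\in W}\big[\langle a,z\rangle-\tau|z|\big]\le\frac{b^2\ln\#W}{2\tau}.
\end{equation}

For $j\ge0$, let $V_j$ be a maximal subset of $V$ whose pairwise distances exceed $4^{-j}\rho k$. Choose $J$ with $V_J=V$. Given $v\in V$, set $v_J=v$, and let $v_{j-1}$ be a point of $V_{j-1}$ nearest to $v_j$, with a fixed rule for ties. Put $z_0=v_0$ and $z_j=v_j-v_{j-1}$. Then $z_j$ takes at most $\#V_j$ values as $v$ varies, and maximality gives $|z_j|\le4^{1-j}\rho k$ for $j\ge1$. Since $v=\sum_jz_j$ and $|v|\ge|z_0|-\sum_{j\ge1}|z_j|$,
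\[
\langle a,v\rangle-c|v|\le\sum_{j=0}^J\big[\langle a,z_j\rangle-2^jc|z_j|\big]+c\sum_{j=1}^J(2^j+1)|z_j| .
\]
The last term is at most $6c\rho k$. By \eqref{eq:finite} and Lemma~\ref{lem:pack} with $D=2d$, the expected maximum of the first sum is at most
\[
\sum_{j\ge0}\frac{4b^2d\,\ln(6\cdot4^j/\rho)}{2^{j+1}c}=\frac{4b^2d}c\ln\frac{24}\rho .
\]
Hence \eqref{eq:sym} is at most
\[
12c\rho+\frac{8b^2d}{ck}\ln\frac{24}\rho=\frac d{mk}\Big(\frac1{20}+1920\,b^2\ln\frac{24km^2}d\Big)\le\frac{K(k)}3,
\]
because $\ln24<3.2$ and $C\ge20000\,b^2$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Ben-David et~al.(2010)]{BD}
S.~Ben-David, J.~Blitzer, K.~Crammer, A.~Kulesza, F.~Pereira and J.~W. Vaughan.
A theory of learning from different domains. \emph{Machine Learning}, 79:151--175, 2010.

\bibitem[Dudley(1978)]{Dudley}
R.~M. Dudley. Central limit theorems for empirical measures. \emph{Annals of Probability}, 6:899--929, 1978.

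\bibitem[Dwork et~al.(2025)]{DHS}
C.~Dwork, L.~Hu and H.~Shao. How many domains suffice for domain generalization? A tight characterization via the domain shattering dimension. arXiv:2506.16704, 2025.

\bibitem[Dwork et~al.(2026)]{DGH}
C.~Dwork, A.~Ghasemi and L.~Hu. Rural readiness: Domain generalization with adversarially chosen domains. arXiv:2610.40468, 2026.

\bibitem[Hanneke and Kpotufe(2020)]{HK}
S.~Hanneke and S.~Kpotufe. A no-free-lunch theorem for multitask learning. arXiv:2006.15785, 2020.

\bibitem[Liang et~al.(2015)]{LRS}
T.~Liang, A.~Rakhlin and K.~Sridharan. Learning with square loss: Localization through offset Rademacher complexity. arXiv:1502.06134, 2015.

\bibitem[Massart and N\'ed\'elec(2006)]{MN}
P.~Massart and \'E.~N\'ed\'elec. Risk bounds for statistical learning. \emph{Annals of Statistics}, 34:2326--2366, 2006.

\bibitem[McDiarmid(1989)]{McD}
C.~McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, pages 148--188. Cambridge University Press, 1989.

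\bibitem[Sauer(1972)]{Sauer}
N.~Sauer. On the density of families of sets. \emph{Journal of Combinatorial Theory, Series A}, 13:145--147, 1972.

\bibitem[Shui et~al.(2020)]{Shui}
C.~Shui, Q.~Chen, J.~Wen, F.~Zhou, C.~Gagn\'e and B.~Wang. Beyond $\mathcal H$-divergence: Domain adaptation theory with Jensen--Shannon divergence. arXiv:2007.15567, 2020.

\bibitem[Tops{\o}e(2000)]{Topsoe}
F.~Tops{\o}e. Some inequalities for information divergence and related measures of discrimination. \emph{IEEE Transactions on Information Theory}, 46:1602--1609, 2000.

\bibitem[Zheng(2026)]{Z}
H.~Zheng. How many samples are enough for learning across domains? arXiv:2609.39336, 2026.

\bibitem[Zhivotovskiy and Hanneke(2016)]{ZH}
N.~Zhivotovskiy and S.~Hanneke. Localization of VC classes: Beyond local Rademacher complexities. arXiv:1606.00922, 2016.

\end{thebibliography}

\end{document}
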